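# Equally Dense Unions of Fixed-Length Substring Patterns and New Counterexamples to Williams' Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of strings generated by a union of fixed-length substring patterns depends only on how the substrings overlap. We ask whether this equality of counts can always be explained by a local recoding of strings, and show that it cannot. Over every alphabet with at least two letters there are arbitrarily many sets of strings of one length that have the same overlaps and define shift equivalent, pairwise non-conjugate, mixing shifts of finite type. In particular, there is no uniform bound on the number of conjugacy classes in a shift equivalence class of mixing shifts. We also obtain counterexamples to Williams' conjecture that have fixed points, among them a 9×9 matrix and its transpose. The proofs need no machine computation.

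## 1 Introduction

Ono and Ng [8] measure how well a set of patterns fits a sample by its *density*: among the languages that cover the sample, the best one contains the fewest strings up to the length of the longest example. For substring patterns they compute this number from the overlaps of the substrings, and they compare two single patterns by their overlaps alone. That the overlaps determine the count goes back to Guibas and Odlyzko [4].

Two unions with the same overlaps are therefore equally dense on every sample that both cover. It is natural to suspect that they are one language written in two ways, so that an invertible local rule converts one into the other. Chandgotia, Marcus, Richey and Wu [3] studied this question for single strings, using bi-infinite sequences, where such a rule is called a *conjugacy*. They found conjugacies for strings without self-overlaps, under an irreducibility condition. We settle the question for unions, in the negative.

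The difficulty is that the usual invariants cannot separate our examples, because the examples are *shift equivalent*. Williams [10] conjectured that shift equivalence implies conjugacy. Kim and Roush [5] refuted this for mixing shifts by a pair of matrices with no points of period one or two. Their proof computes units in a number field of degree seven and evaluates an obstruction on them by machine. Wagoner developed the same strategy independently; see [9]. Twenty years later, Boyle and Schmieding [2, Section 1.10] reported that no new primitive counterexample had appeared and that the size of the gap between the two relations was unknown. On the positive side, a recent preprint [11] shows that conjugacy of mixing shifts of finite type is decidable, and that a mixing shift which is shift equivalent to a full shift is conjugate to it. We do not use that work.

We show that the gap can be arbitrarily large, and that it already occurs in very simple graphs. For example, take a directed path 1→2→⋯→9 and add nine parallel edges from 9 to 1. Cut the path into consecutive blocks of sizes 2, 1, 1, 2, 1, 2, and add an edge from the last vertex of each block to its first. This graph is shift equivalent to its own reversal, but is not conjugate to it. As far as we know, neither unboundedly many classes nor a mixing counterexample with a fixed point has been exhibited before.

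The obstruction we use is the gyration number of Boyle and Krieger [1], with the algebraic extension of Kim, Roush and Wagoner [5, 6]. Applying it at a missing period is the strategy of [5]. We add two ideas.

- If the characteristic polynomial is congruent to a $p$-th power and the associated module is cyclic, gyration yields an invariant of a single matrix. No unit group has to be computed.
- This invariant is $p$-adically continuous. We can therefore evaluate it after adding $p^j$ extra cycles, when the two shifts become conjugate by an obvious rule.

Section 2 fixes notation. Section 3 constructs the invariant and evaluates it on a family of shifts that we call necklaces. Section 4 gives three applications, ending with fixed-length substring patterns.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $T\subseteq\Sigma^{l}$. As in [8], $P(T)=\{x_1sx_2\mid s\in T\}$, so $L(P(T))$ consists of the strings that contain a member of $T$. For strings $s,s'$, let $\mathrm{Ov}(s,s')$ be the set of $k\ge1$ such that the suffix of $s$ of length $k$ is a prefix of $s'$. Two subsets of $\Sigma^l$ have *the same overlaps* if a bijection between them preserves $\mathrm{Ov}$ on all ordered pairs.

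**Fact 1 ([4]).** If $T$ and $T'$ have the same overlaps, then $L(P(T))$ and $L(P(T'))$ contain equally many strings of each length.

Let $X_T$ be the set of bi-infinite sequences over $\Sigma$ that contain no member of $T$. This is a *shift of finite type*, with shift map $(\sigma x)_i=x_{i+1}$. A *conjugacy* is a bijection between shifts such that both it and its inverse compute each symbol by a fixed rule from a bounded window around it.

A *local recoding* is a length-preserving bijection of $\Sigma^*$ with the same property, where positions outside a string are read as blanks. Suppose a local recoding maps $L(P(T))$ onto $L(P(T'))$. Applying it to long substrings of points shows that its rule defines a conjugacy from $X_T$ to $X_{T'}$.

For a square nonnegative integer matrix $A$, let $X_A$ be the shift of bi-infinite edge sequences in the graph with adjacency matrix $A$. The matrix is *irreducible* if the graph is strongly connected. If in addition the cycle lengths have greatest common divisor 1, then $A$ is *primitive* and $X_A$ is *mixing*. Matrices act on row vectors.

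A *step* from $A$ to $B$ is a pair $(R,S)$ of rectangular matrices with $A=RS$ and $B=SR$. When $R$ and $S$ are nonnegative integer matrices, identify the edges of $A$ with the two-edge paths $rs$, and those of $B$ with the paths $sr$, respecting endpoints. The map $(r_is_i)_i\mapsto(s_ir_{i+1})_i$ is then an *elementary conjugacy*.

**Fact 2 ([10]; [7, Sections 7.1–7.2]).** For irreducible $A$ and $B$, every conjugacy $X_A\to X_B$ is a composition of elementary conjugacies and their inverses.

The matrices $A$ and $B$ are *shift equivalent* if there are nonnegative integer matrices $R,S$ and some $k\geq1$ with $AR=RB$, $SA=BS$, $RS=A^k$ and $SR=B^k$. We use the same term for the shifts that they present. Let $D_A$ be the cokernel of $I-tA$ over $\mathbb Z[t,t^{-1}]$.

**Fact 3 ([2, Section 2]).** Primitive matrices $A$ and $B$ are shift equivalent if and only if the modules $D_A$ and $D_B$ are isomorphic.

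We write $\mathbb Z_p$ for the $p$-adic integers, and $C_\chi$ for the companion matrix of a monic polynomial $\chi$.

## 3 An Invariant Finer than Counting

Fix an integer $m\ge3$ and a prime $p$ dividing $m$, with $4\mid m$ if $p=2$. Every $m\geq 3$ has such a prime. Let $M$ be the least power of $p$ greater than $m$.

### 3.1 Computing gyration

Order the edges of a graph by initial vertex, then by terminal vertex, then by a numbering of parallel edges. In each orbit of least period $m$, the *base point* $b$ is the point for which $b_0\cdots b_{m-1}$ is lexicographically least. Define $\theta(x)\in\mathbb Z/m$ by $x=\sigma^{\theta(x)}b$.

The *gyration* of a conjugacy $\psi:X_A\to X_B$ is

$$\mathrm{gy}(\psi)=\sum_x\bigl(\theta(\psi x)-\theta(x)\bigr)\bmod p,$$

where $x$ ranges over one point from each orbit of least period $m$. The choice of these points does not matter. Gyration is additive under composition, and it is zero when there are no such orbits.

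The next lemma is essentially from [5, 6]; the extension argument behind (c) is credited to Boyle in [5]. We include a proof in the Appendix.

**Lemma 1.** There is a function $g(R,S)\in\mathbb Z/p$, defined on all steps over $\mathbb Z_p$, with the following properties.

(a) For nonnegative integer matrices, $g(R,S)$ is the gyration of any associated elementary conjugacy.

(b) $g(R,S)$ depends only on $R$ and $S$ modulo $M$.

(c) $g(R_1R_2,S)=g(R_1,R_2S)+g(R_2,SR_1)$.

(d) If $R$ and $S$ are compatibly block upper triangular, with diagonal blocks $R_j$ and $S_j$, then $g(R,S)=\sum_jg(R_j,S_j)$. Empty blocks contribute zero. □

Taking $R_1=R_2=I$ in (c) gives $g(I,A)=0$. For invertible $U$, put $\delta(U,A)=g(U,U^{-1}A)$.

Let $(R,S)$ be a step from $A$ to $B$, and let $U,V$ be invertible. Apply (c) to $g(RV,V^{-1}S)$ using the two factorizations $R\cdot V=U\cdot(U^{-1}RV)$. This gives the rule for changing bases:

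$$g(R,S)=\delta(U,A)+g(U^{-1}RV,\;V^{-1}SU)-\delta(V,B).\tag{1}$$

For an $n\times n$ matrix $A$ over $\mathbb Z_p$, let $W_A=\mathbb Z_p^n/\ker A^n$, with $x$ acting as $A$. We call $A$ *rigid* if

$$W_A\cong\mathbb Z_p[x]/(\chi),\qquad \chi(0)\text{ is a unit},\qquad \chi\equiv\eta^p\pmod M$$

for some monic polynomials $\chi$ and $\eta$.

**Theorem 1.** Each rigid matrix $A$ can be assigned a value $\omega(A)\in\mathbb Z/p$ so that the following hold.

(i) If $(R,S)$ is a step from a rigid $A$ to $B$, then $B$ is rigid and $g(R,S)=\omega(A)-\omega(B)$.

(ii) Deleting a zero last row, together with the last column, changes neither rigidity nor $\omega$.

(iii) If rigid matrices $A_j$ converge $p$-adically to a rigid matrix $A$, then $\omega(A_j)=\omega(A)$ for all large $j$.

*Proof.* The matrices $RS$ and $SR$ have the same nonzero eigenvalues, with multiplicities. Hence $B$ has characteristic polynomial $\chi$ on $W_B$. Both $A$ and $B$ are then invertible on these quotients, so $R$ induces an isomorphism $W_A\to W_B$. Thus $B$ is rigid.

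Consider the filtration

$$\mathbb Z_p^n\supseteq\ker A^k\supseteq\ker A^{k-1}\supseteq\cdots\supseteq\ker A\supseteq0,$$

where $k$ is at least the sizes of $A$ and $B$. Its successive quotients are free. Call a basis *adapted* if it lifts bases of these quotients, in this order, and $A$ acts on the first quotient as $C_\chi$.

We claim that $g(R,S)=0$ in adapted bases for $A$ and $B$. Both $R$ and $S$ respect the filtrations. By Lemma 1(d) it suffices to treat one pair $(R_0,S_0)$ of diagonal blocks.

On every quotient but the first, $R_0S_0=0$ and $S_0R_0=0$. Lemma 1(a,b) gives $\delta(U,0)=0$, so by (1) we may put $R_0$ in Smith normal form. The rows of $S_0$ that correspond to nonzero columns of $R_0$ then vanish. Choose nonnegative integer representatives modulo $M$, keeping all zero entries. Their product is zero, so there are no periodic points, and $g(R_0,S_0)=0$.

On the first quotient, $R_0S_0=S_0R_0=C_\chi$. Both matrices commute with $C_\chi$, so they equal $\rho(C_\chi)$ and $\tau(C_\chi)$ for some $\rho,\tau\in\mathbb Z_p[x]$. With $C=C_{\eta^p}$, Lemma 1(b) gives

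$$g(R_0,S_0)=g(\rho(C),\tau(C)).$$

The matrices $\rho(C)$ and $\tau(C)$ commute. By (1) with $U=V$, conjugating both by the same matrix does not change $g$. In the basis $x^i\eta^j$, where $0\le i<\deg\eta$ and $0\le j<p$, the matrix $C$ is block upper triangular with $p$ diagonal blocks $C_\eta$. Therefore

$$g(R_0,S_0)=p\cdot g(\rho(C_\eta),\tau(C_\eta))=0.$$

This proves the claim.

Define $\omega(A)=\delta(U,A)$, where $U^{-1}AU$ expresses $A$ in an adapted basis. Applying the claim and (1) to the step $(I,A)$ shows that this does not depend on $U$. Applying them to a general step proves (i).

For (ii), write $A=\binom{I}{0}\,(A_1\ \ v)$. The reversed product is $A_1$. By Lemma 1(d), this step has $g=g(I,A_1)=0$.

For (iii), call a matrix *standard* if it has the form $\begin{pmatrix}C_\chi&*\\0&Z\end{pmatrix}$, with $\chi(0)$ a unit and $Z$ strictly upper triangular. A rigid standard matrix has $\omega=\omega(C_\chi)=0$ by (ii). Hence (i) gives $\omega(A)=\delta(U,A)$ whenever $U^{-1}AU$ is standard.

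Choose $U_j$ so that $U_j^{-1}A_jU_j$ is standard. The group $GL_n(\mathbb Z_p)$ is compact. So every subsequence has a further subsequence on which the block sizes are constant and $U_j$ converges to some $U$. The limit $U^{-1}AU$ is standard. Far along this subsequence, Lemma 1(b) gives

$$\omega(A_j)=\delta(U_j,A_j)=\delta(U,A)=\omega(A).$$

This proves (iii). □

By Fact 2, we obtain the following.

**Corollary 1.** Let $A$ and $B$ be irreducible, with $A$ rigid. If $\psi:X_A\to X_B$ is a conjugacy, then $B$ is rigid and $\mathrm{gy}(\psi)=\omega(A)-\omega(B)$. □

### 3.2 Comparing necklaces

A *necklace* consists of *hubs* $1,\dots,k$, arranged cyclically. Hub $i$ carries the following data.

- A finite set of *loops*, each with a positive integer length.
- *Exits* of length $d_i\ge1$. Hub $k$ has $M$ exits, and every other hub has one.
- Zero or more ordered *pairs* $(\mathcal A,\mathcal B)$ of nonempty sets of its loops. The loops in $\mathcal A$ have a common length $a$, and those in $\mathcal B$ have length $m-a$. All the sets occurring in pairs are disjoint.

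Loops and exits are called *pieces*. We consider the bi-infinite sequences of pieces that obey three rules:

1. A loop of hub $i$ is followed by a piece of hub $i$.
2. An exit of hub $i$ is followed by a piece of hub $i+1$.
3. For each pair $(\mathcal A,\mathcal B)$, no loop of $\mathcal B$ is immediately followed by a loop of $\mathcal A$.

Spelling each piece of length $n$ with $n$ symbols of its own gives the *shift* of the necklace.

The *weight* of a pair is $a|\mathcal A||\mathcal B|\bmod p$. To *switch* the pair is to replace it by $(\mathcal B,\mathcal A)$. Switching does not change the polynomials

$$h_i(t)=1-\sum_{\text{loops }\alpha\text{ of hub }i}t^{|\alpha|}+\sum_{\text{pairs of hub }i}|\mathcal A||\mathcal B|\,t^m.$$

A necklace is *balanced* if the following conditions hold.

- The hubs can be divided into groups of $p$, such that the polynomials in each group are congruent modulo $M$.
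- Each $h_i$ has leading coefficient prime to $p$.
- $\deg h_i\ge d_i$ for all $i$, and $\deg h_i\ge m$ if hub $i$ has a pair.

The *graph* of a necklace has a state $(i,0)$ for each hub, and a state $(i,\pi)$ for each pair $\pi=(\mathcal A,\mathcal B)$ of that hub. The latter records that the preceding piece belongs to $\mathcal B$. For each state and each piece permitted there, we add a path of the length of the piece to the resulting state. This graph is strongly connected. Since each state is determined by the preceding piece, the edge shift is conjugate to the shift of the necklace.

Every loop can be repeated. So the shift is mixing whenever the loop lengths have greatest common divisor 1.

**Lemma 2.** Let $A$ be the adjacency matrix of a necklace. Then

$$D_A\cong\mathbb Z[t,t^{-1}]/(f),\qquad f=h_1\cdots h_k-Mt^{d_1+\cdots+d_k}.$$

If the necklace is balanced, then $A$ is rigid.

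*Proof.* The module $D_A$ has generators $e_v$ and relations $e_v=t\sum_wA_{vw}e_w$. Eliminate the interior vertices of the paths. The generator of each state then equals the sum, over the pieces permitted there, of $t^{\text{length}}$ times the generator of the resulting state.

Subtracting the relation at $(i,0)$ from that at $(i,\pi)$ gives

$$e_{(i,\pi)}=(1-|\mathcal A|t^a)\,e_{(i,0)}.$$

After eliminating these generators, the remaining relations are

$$h_ie_{(i,0)}=t^{d_i}e_{(i+1,0)}\quad(i<k),\qquad h_ke_{(k,0)}=Mt^{d_k}e_{(1,0)}.$$

They reduce to the single relation $fe_{(1,0)}=0$. The eliminations preserve the determinant up to a unit $\pm t^j$. Comparing constant terms gives $\det(I-tA)=f$.

Now suppose that the necklace is balanced, and let $h$ be the product of one $h_i$ from each group. Then $f\equiv h^p\pmod M$, $\deg f=p\deg h$, and the leading coefficient of $f$ is prime to $p$. Let $\chi$ and $\eta$ be obtained by reversing the coefficients of $f$ and $h$. They are monic, $\chi(0)$ is a unit of $\mathbb Z_p$, and $\chi\equiv\eta^p\pmod M$.

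The characteristic polynomial of $A$ on $W_A$ is $\chi$, so $A$ is invertible there. The relations $v=t\,vA$ kill $\ker A^n$ and identify $D_A\otimes\mathbb Z_p$ with $W_A$, with $t$ acting as $A^{-1}$. This module is cyclic, and $A^{-1}$ is a polynomial in $A$ on it. Hence $W_A\cong\mathbb Z_p[x]/(\chi)$. □

**Theorem 2.** Take a balanced necklace whose shift has no point of least period $m$, and whose loop lengths have greatest common divisor 1. For a set $J$ of its pairs, let $X_J$ be the shift obtained by switching those pairs, and let $w(J)$ be the sum of their original weights. Then all the $X_J$ are mixing and shift equivalent. If $X_J$ and $X_K$ are conjugate, then $w(J)\equiv w(K)\pmod p$.

*Proof.* Mixing was noted above, and shift equivalence follows from Lemma 2 and Fact 3. The polynomial $\det(I-tA)$ determines the numbers of periodic points, so no $X_J$ has a point of least period $m$.

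Let $A$ and $A'$ be the matrices of two of these necklaces, before and after switching one pair $(\mathcal A,\mathcal B)$ at hub $i$. We show that

$$\omega(A)-\omega(A')=a|\mathcal A||\mathcal B|.\tag{2}$$

This suffices. A conjugacy from $X_J$ to $X_K$ has gyration zero, so by Corollary 1 their matrices have the same value of $\omega$. By (2), this means $w(J)\equiv w(K)$.

*Adding loops.* From every state of hub $i$, add a new path of length $m$ to $(i,0)$, and give its last edge multiplicity $z$. Number the new vertices last, increasing along each path. Call the resulting matrices $A_z$ and $A'_z$. Repeated use of Theorem 1(ii) gives $\omega(A_0)=\omega(A)$ and $\omega(A_0')=\omega(A')$.

Let $z=p^j\ge\max(M,|\mathcal A||\mathcal B|)$. Then $A_z$ and $A_z'$ present the two necklaces with $z$ extra loops of length $m$ at hub $i$. These necklaces are still balanced, so both matrices are rigid. Their orbits of least period $m$ are exactly the repetitions of single extra loops. Each base point starts at $(i,0)$, which is the least vertex on its orbit.

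*A conjugacy.* Select distinct extra loops $\gamma_{\alpha\beta}$ for $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Let $Y$ be the shift obtained from either enlarged necklace by deleting the selected loops and dropping the rule for this pair.

Replacing every $\gamma_{\alpha\beta}$ by $\beta\alpha$ is a conjugacy $X_{A_z}\to Y$. Indeed, lengths are preserved, two occurrences from $\mathcal B\mathcal A$ cannot overlap, and none of the loops involved appears in another pair. The inverse replaces every $\beta\alpha$ by $\gamma_{\alpha\beta}$.

In the same way, $\gamma_{\alpha\beta}\mapsto\alpha\beta$ is a conjugacy $X_{A_z'}\to Y$. Together they give a conjugacy $\psi:X_{A_z}\to X_{A_z'}$.

*Its gyration.* Consider the periodic point in which $\gamma_{\alpha\beta}$ starts at time 0. Its image in $Y$ repeats $\beta\alpha$, with an $\alpha$ starting at time $-a$. In its image under $\psi$, the loop $\gamma_{\alpha\beta}$ therefore starts at time $-a$, so this orbit contributes $a$. The unselected extra loops contribute zero. By Corollary 1,

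$$\omega(A_z)-\omega(A_z')=\mathrm{gy}(\psi)=a|\mathcal A||\mathcal B|.$$

As $j\to\infty$, we have $z\to0$ in $\mathbb Z_p$. Theorem 1(iii) now gives (2). □

## 4 Shift Equivalent Families That Are Not Conjugate

### 4.1 The case of 9×9 matrices

For positive integers $n_1,\dots,n_6$ with sum 9, let $G(n_1,\dots,n_6)$ be the matrix of the graph described in the Introduction, with these block sizes. For example,

$$G(2,1,1,2,1,2)=\begin{pmatrix}0&1&0&0&0&0&0&0&0\\1&0&1&0&0&0&0&0&0\\0&0&1&1&0&0&0&0&0\\0&0&0&1&1&0&0&0&0\\0&0&0&0&0&1&0&0&0\\0&0&0&0&1&0&1&0&0\\0&0&0&0&0&0&1&1&0\\0&0&0&0&0&0&0&0&1\\9&0&0&0&0&0&0&1&0\end{pmatrix}.$$

**Theorem 3.** The primitive matrices $G(1,2,1,2,1,2)$, $G(2,1,1,2,1,2)$ and $G(2,1,2,1,1,2)$ are shift equivalent, and their shifts are pairwise non-conjugate. In particular, the displayed matrix and its transpose are a counterexample to Williams' conjecture.

*Proof.* Take $m=p=3$, so that $M=9$. Use three hubs with exits of length 3. Give each hub a loop $\alpha$ of length 1, a loop $\beta$ of length 2, and the pair $(\{\alpha\},\{\beta\})$. Every $h_i$ equals $1-t-t^2+t^3$, so the necklace is balanced.

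A periodic point that stays at one hub has least period 1 or 2. Any other has least period at least 9. Each pair has weight 1, so Theorem 2 separates the shifts obtained by switching no pair, the first pair, and the first two pairs.

It remains to identify these shifts. A visit to an unswitched hub reads $\alpha^i\beta^j$ followed by an exit. Replace it by $i+1$ traversals of a block of size 1, followed by $j+1$ traversals of a block of size 2. This preserves length and moves every loop by the same fixed distance, so it is a local rule with a local inverse, also on infinite visits. For a switched hub, exchange the two block sizes. The nine exits of the last hub correspond to the nine parallel edges. This gives the three stated matrices.

Transposing a matrix $G(\cdot)$ and reversing the order of its vertices reverses its list of block sizes. This proves the last statement. □

### 4.2 The case of prescribed periods

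Next we show that one missing period is enough for the conjecture to fail.

**Theorem 4.** Let $F$ be a nonempty finite set of integers whose least element is $m\ge3$, and let $p$ be as in Section 3. There are $p$ shift equivalent, pairwise non-conjugate, mixing shifts of finite type whose least periods are exactly the positive integers outside $F$.

*Proof.* Put $H=1+\max F$. Take $p$ copies of each of the following hubs.

1. A hub with loops $\alpha$ and $\beta$ of lengths $1$ and $m-1$, the pair $(\{\alpha\},\{\beta\})$, and exit length 1.
2. For each $n<H$ outside $F$, a hub with a single loop of length $n$ and exit length 1.
3. A hub with one loop of each length $H,H+1,\dots,2H$, and exit length $H$.

The necklace is balanced. Hubs of the first kind contribute only the periods $1$ and $m-1$, which lie outside $F$. Hubs of the second kind contribute all the required periods below $H$.

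Every other periodic point has least period at least $H$, and every such period occurs. The period $H$ comes from one loop. For $n>H$, write $n=jH+n'$ with $H<n'\le2H$, and repeat $j$ loops of length $H$ followed by one of length $n'$.

Each of the $p$ pairs has weight 1. Switch $0,1,\dots,p-1$ of them and apply Theorem 2. □

### 4.3 The case of fixed-length substring patterns

**Theorem 5.** Let $|\Sigma|\ge2$ and $N\ge2$. There are a length $l$ and sets $T_1,\dots,T_N\subseteq\Sigma^l$ with the same overlaps, such that the shifts $X_{T_i}$ are mixing, shift equivalent and pairwise non-conjugate.

Consequently, the languages $L(P(T_i))$ contain equally many strings of every length, but no local recoding maps one onto another.

*Proof.* Let $q=|\Sigma|$ and let $0,1\in\Sigma$. Choose a large prime $p>\max(q,6N)$, and set $m=p$, so that $M=p^2$. Put

$$r=\frac{p+1}{2}-N,\qquad u=1^{r-1}0,\qquad l=p+r.$$

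Then $3r>p$, and $r\ge4$. Two occurrences of $u$ never overlap.

*The necklace.* There are $p$ hubs, and all exits have length $p$. The loops of hub 1 are all strings $us$ of length less than $p$ such that $s$ does not contain $u$. Let $\lambda_n$ be the number of these loops of length $n$. Then $\lambda_n=q^{n-r}$ for $r\le n<2r$.

For each $r\le n<p$, give every other hub between 1 and $M$ loops of length $n$, their number being congruent to $\lambda_n$ modulo $M$.

At every hub, and for each of the $N$ values $a=r,\dots,(p-1)/2$, form the pair consisting of all loops of length $a$ and all loops of length $p-a$. Since $p-a<2r$,

$$\lambda_a\lambda_{p-a}=q^{p-2r}=q^{2N-1}.$$

All the $h_i$ are congruent modulo $M$. They have degree $p$, with leading coefficient congruent to $Nq^{2N-1}$. So the necklace is balanced. It has loops of the coprime lengths $r$ and $r+1$.

A point of least period $p$ would have to stay at one hub. One loop is too short and three are too long, so it would alternate two loops whose lengths sum to $p$. This violates the rule of their pair.

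For $1\le i\le N$, let $X_i$ be obtained by switching only the $i$-th pair of hub 1. The weights $aq^{2N-1}$ are distinct modulo $p$. By Theorem 2, the $X_i$ are mixing, shift equivalent and pairwise non-conjugate. It remains to present them by sets with the same overlaps.

*Spelling the pieces over $\Sigma$.* The loops of hub 1 are already strings. Spell the exit of hub 1 as $uc_0$, where $c_0$ is a *code word* of length $p-r$. Spell every piece of the other hubs as a code word of its own length.

At most $2p^4$ code words are needed. Number them in binary, using $\lceil\log_2(2p^4)\rceil$ digits. The *header* of a code word is $0110$ followed by its number, with a $0$ inserted after every digit. The rest of the code word consists of zeros. We take $p$ so large that headers have length at most $r$. Every code word has length at least $r$, so its header fits.

Let $Y$ be the shift of spelled sequences, with the pair rules imposed at hubs $2,\dots,p$ only. In a point of $Y$, the string $u$ occurs exactly at the starts of the pieces of hub 1.

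Call the stretch of a sequence from one occurrence of $u$ to the next, both included, a *gap*. We also allow infinite gaps, when there is no previous or no next occurrence. A gap of $Y$ of length less than $l$ is a loop of hub 1 followed by $u$. We call the other gaps of $Y$ *excursions*. Apart from the copies of $u$ at its ends, an excursion is a concatenation of code words, and $0110$ occurs in it exactly at their starts. The pieces can therefore be recovered by a local rule, so spelling is a conjugacy onto $Y$.

*The common forbidden strings.* An occurrence of $u$ in a string is *interior* if it is neither a prefix nor a suffix. Let $T_0$ consist of the strings of length $l$ that have no interior occurrence of $u$ and occur in no point of $Y$. We claim that $X_{T_0}=Y$.

Clearly $Y\subseteq X_{T_0}$. Conversely, let $x\in X_{T_0}$. Each gap of $x$ shorter than $l$ is a loop of hub 1 followed by $u$, because all possible such loops were included.

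Let $E$ be any other gap of $x$. A substring of $E$ of length $l$ has no interior $u$. It therefore occurs in a point of $Y$, and lies there within a single gap, which must be an excursion. So every substring of $E$ of length at most $l$ occurs in an excursion.

If $E$ starts with $u$, its first $l$ letters show that it continues with $c_0$. If $E$ is infinite to the left, it contains headers arbitrarily far to the left, since any $l$ consecutive letters of an excursion contain a header or a copy of $u$.

Starting at a header in $E$, read $l$ letters, or all remaining letters if there are fewer. In the latter case we have read a final part of an excursion. In the former case, since code words have length at most $p$, we have read the whole code word followed by the header of a permitted successor. The only alternative is that the code word is an exit of hub $p$ and is followed by $u$.

By induction, $E$ is made of code words that follow one another as the hubs require. It also obeys the pair rules, since a violation has length $p\le l$. Thus $E$ is an excursion, and $x\in Y$. This proves the claim.

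*The sets $T_i$.* Let $T_i$ consist of $T_0$ and the *special* strings

$$\beta\alpha u\qquad(\alpha\in\mathcal A,\ \beta\in\mathcal B),$$

where $(\mathcal A,\mathcal B)$ ranges over the pairs of hub 1, oriented as in $X_i$. Special strings have length $l$, and forbidding them imposes exactly the pair rules at hub 1. Hence $X_{T_i}$ is conjugate to $X_i$.

Each $T_i$ has $Nq^{2N-1}$ special strings. None belongs to $T_0$, since each has an interior $u$. Each begins and ends with $u$.

An overlap of length greater than $r$ between a special string and a member of $T_0$, in either order, would put an interior $u$ in the latter. Overlaps of length at most $r$ involve only the copy of $u$ at an end of the special string. So they do not depend on which special string is used.

Finally, suppose that a proper suffix of $\beta\alpha u$ longer than $u$ is a prefix of $\beta'\alpha'u$, where both strings are special in $T_i$. This suffix starts with $u$, so it equals $\alpha u$, and then $\alpha=\beta'$. That is impossible, because the sets in the pairs are disjoint. Hence for special strings $s,s'\in T_i$, we have $\mathrm{Ov}(s,s')=\{r\}$ if $s\ne s'$, and $\mathrm{Ov}(s,s)=\{r,l\}$.

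It follows that every bijection $T_i\to T_j$ that fixes $T_0$ pointwise preserves all overlaps. The last sentence of the theorem follows from Fact 1 and the remark on local recodings in Section 2. □

## 5 Conclusions and Future Work

Overlaps determine the density of a union of fixed-length substring patterns. We have shown that they do not determine the union up to local recoding, over any alphabet with at least two letters, even when shift equivalence is assumed as well. The same construction shows that a shift equivalence class of mixing shifts can contain arbitrarily many conjugacy classes. It also shows that Williams' conjecture can fail when any single period $m\ge3$ is missing and all others are present.

The method gives lower bounds only, and it needs a missing period. Two questions are left by the examples. The sets in Theorem 5 are large, and we do not know how few strings suffice over a fixed alphabet. We also do not know the smallest size of a primitive matrix that is shift equivalent to its transpose without presenting a conjugate shift. Theorem 3 shows that it is at most nine.

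## References

1. M. Boyle and W. Krieger. Periodic points and automorphisms of the shift. *Trans. Amer. Math. Soc.*, 302:125–149, 1987.
2. M. Boyle and S. Schmieding. Symbolic dynamics and the stable algebra of matrices. arXiv:2006.01051.
3. N. Chandgotia, B. Marcus, J. Richey, and C. Wu. Shifts of finite type obtained by forbidding a single pattern. arXiv:2409.09024.
4. L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. *J. Combin. Theory Ser. A*, 30:183–208, 1981.
5. K. H. Kim and F. W. Roush. The Williams conjecture is false for irreducible subshifts. *Ann. of Math.*, 149:545–558, 1999.
6. K. H. Kim, F. W. Roush, and J. B. Wagoner. Automorphisms of the dimension group and gyration numbers. *J. Amer. Math. Soc.*, 5:191–212, 1992.
7. D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
8. H. Ono and Y. K. Ng. Best fitting fixed-length substring patterns for a set of strings. In *Computing and Combinatorics (COCOON)*, 2005.
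9. J. B. Wagoner. Strong shift equivalence theory and the shift equivalence problem. *Bull. Amer. Math. Soc.*, 36:271–296, 1999.
10. R. F. Williams. Classification of subshifts of finite type. *Ann. of Math.*, 98:120–153, 1973. Errata, 99:380–381, 1974.
11. Conjugacy for mixing subshifts of finite type is decidable. Preprint, arXiv:2612.45226.

## Appendix

### A Proof of Lemma 1

First let $R$ and $S$ be nonnegative integer matrices, and define $g(R,S)$ by (a). We must check that the identifications of edges with two-edge paths do not matter.

Changing them composes the conjugacy with permutations of parallel edges, which are products of involutions. For an involution, the sum that defines gyration has order at most two in $\mathbb Z/m$. It is therefore $0$, or $m/2$ when $m$ is even. Both vanish modulo $p$ by our choice of $p$. So $g$ is well defined.

For (b), number the parallel edges of $R$ and of $S$. Order two-edge paths with given endpoints by their middle vertex, then by the number of the first edge, then by the number of the second. Choose the identifications to preserve this order.

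Consider an orbit of sequences $(r_is_i)_i$ of least period $m$. In each class of parallel edges, renumber the edges that the orbit uses as $1,2,\dots$, preserving their order. Call the resulting orbit its *type*. Every comparison used to find base points is between vertices or between numbers of parallel edges. So the contribution of an orbit to the gyration depends only on its type.

Suppose a type uses $\mu_{ij}$ distinct $R$-edges from $i$ to $j$, and $\nu_{ji}$ distinct $S$-edges from $j$ to $i$. The number of orbits of this type is

$$\prod_{i,j}\binom{R_{ij}}{\mu_{ij}}\binom{S_{ji}}{\nu_{ji}}.$$

All lower indices are at most $m<M$. By Lucas' theorem, the product modulo $p$ depends only on the entries modulo $M$. This proves (b).

For (c), identify the edges of $R_1R_2S$, $R_2SR_1$ and $SR_1R_2$ with three-edge paths. The conjugacy of the step $(R_1R_2,S)$ is then the composition

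$$(r_ir'_is_i)_i\;\longmapsto\;(r_i's_ir_{i+1})_i\;\longmapsto\;(s_ir_{i+1}r'_{i+1})_i$$

of the conjugacies of $(R_1,R_2S)$ and $(R_2,SR_1)$. Gyration is additive, so (c) follows.

For (d), a periodic sequence of $R$-edges and $S$-edges stays inside one diagonal block. Its base point, and that of its image, are the same whether computed in the block or in the whole graph. The gyration is therefore the sum over the blocks.

Finally, for matrices over $\mathbb Z_p$, define $g$ using any nonnegative integer representatives modulo $M$. This is well defined by (b). Property (c) carries over by choosing representatives of $R_1$, $R_2$ and $S$. Property (d) carries over by choosing representatives that keep the zero blocks. □
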